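\documentclass[12pt]{article}
\usepackage{amsfonts,amsmath,amsthm,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\def\RR{\mathbb R}
\def\CC{\mathbb C}
\def\NN{\mathbb N}
\def\ii{\mathrm{i}}
\def\dd{\mathrm{d}}
\def\om{\omega}
\def\ka{\kappa}
\def\ga{\gamma}
\def\ep{\varepsilon}
\def\Si{\Sigma}
\def\La{\Lambda}
\def\pa{\partial}
\def\A{\mathbb{A}}
\def\Am{\A_{\mathbb M}}
\def\Ar{\widehat{\A}}

\begin{document}
\title{Point masses and graded layers in Pareto optimal resonators with a total mass constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Karabash proved that, among strings of given length and bounded mass with one free and one radiating end, those having a resonance of minimal decay at a given frequency consist of finitely many point masses. We study how far this theorem extends. It remains true when any finite number of resonances with positive frequencies are optimized simultaneously. It becomes false when the second end is allowed to radiate, however weakly. For explicit ranges of the mass-to-length ratio and of low frequencies, we prove that every global optimizer then consists of one point mass at an endpoint, a layer with a positive analytic density given by elliptic integrals, and a massless interval. As the leakage at the second end tends to zero, the layer carries asymptotically all the mass. When both ends radiate equally, none of these optimizers is symmetric. For any leakage and any finite number of resonances with positive frequencies, an optimal string consists of finitely many point masses and at most one analytic layer.
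\end{abstract}

\noindent MSC-classes: 49R05, 58E17, 35B34, 34L15, 49K15

\tableofcontents

\section{Introduction}

A string with mass distribution $\dd M\ge0$ on $[0,\ell]$ that loses energy through its ends has oscillations $e^{-\ii\om t}y(x)$ described by
\begin{equation}\label{e main}
-\frac{\dd^2}{\dd M\dd x}\,y=\om^2y,\qquad
\pa_x^-y(0)=-\ii\nu\om\,y(0),\qquad \pa_x^+y(\ell)=\ii\om\,y(\ell),
\end{equation}
see \cite{KK} for the differential expression. The same problem models a layered optical cavity, with $\dd M$ in the role of the permittivity. The constant $\nu\ge0$ measures the leakage at the left end. For $\nu=0$ this end is a perfect mirror, and for $\nu=1$ the two ends radiate equally. The numbers $\om=\alpha-\ii\beta\ne0$ for which (\ref{e main}) has a nontrivial solution are the \emph{quasi-eigenvalues}, or resonances. Here $\alpha$ is the frequency and $\beta>0$ is the decay rate.

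Karabash \cite{Ka14} took $\nu=0$ and minimized $\beta$ for given $\alpha$ over the families
\[
\Am:=\{\dd M\ge0 \text{ on }[0,\ell] : \|\dd M\|\le m\},\qquad
\A_1:=\{B\,\dd x\in\Am : B\in L^1(0,\ell)\}.
\]
He proved that each optimizer over $\Am$ is \emph{discrete}, i.e., a finite sum of point masses, and that $\A_1$ contains no optimizer \cite[Theorems 5.2 and 5.3]{Ka14}. For $\alpha^2m\ell\le1$ he found that the optimizer is a single point mass \cite[Theorem 7.2]{Ka14}. In his proof the mode moves in the complex plane as a billiard ball between the two branches of a hyperbola, and each reflection is a point mass.

Related problems also have optimizers of extreme type. Point masses appear under constraints on the mass and the statical moment \cite{KaKN}. Under pointwise bounds on the density, optimizers take only the two extreme values \cite{Ka13,OW}. This persists for cavities open at both ends \cite{KLV}, and in the optimal control formulation of that problem there are no singular arcs \cite{KKV}. One may therefore expect the discreteness theorem to be insensitive to the boundary conditions. Its proof, on the other hand, is planar and gives no indication of what happens for several resonances.

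We show that the number of resonances is irrelevant and that the mirror is essential. For $\nu=0$, both theorems of \cite{Ka14} hold for any finite number of quasi-eigenvalues with positive frequencies (Theorem \ref{t mirror}). For $\nu>0$, the billiard ball can glide along the wall instead of bouncing. We prove that this can add only one analytic layer to the point masses (Theorem \ref{t structure}). Our main result, Theorem \ref{t graded}, shows for every $\nu\in(0,1]$ that the layer does occur in the \emph{global} optimizers for one quasi-eigenvalue, in an explicit range of $m/\ell$ and of low frequencies, and computes these optimizers. In particular, let $m<4\ell$ and $0<\alpha^2<\frac1{m\ell}-\frac1{4\ell^2}$. Then the optimal point mass of \cite{Ka14} is replaced, for all small $\nu>0$, by a string whose mass is almost entirely absolutely continuous (Corollary \ref{c weak}).

Section \ref{s statement} states the results. In Section \ref{s controls} strings are written as diagonal canonical systems, a standard device (see, e.g., \cite[Section 3]{BD}) that puts mass and length on an equal footing. Section \ref{s integrals} replaces the planar geometry of \cite{Ka14} by first integrals. They are of the type known from geodesics and billiards on quadrics \cite{Mo,MV} and from the Dym equation \cite{ACFHM}. For integrability questions in self-adjoint eigenvalue optimization, see \cite{TWZ}. Section \ref{s one} classifies the extremals for one quasi-eigenvalue. Discrete extremals compete with the gliding ones, and Section \ref{s small} eliminates them.\\[1mm]

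\noindent\textbf{Notation.} We write $\om=\alpha-\ii\beta$ and $\ka=\ii\om=\beta+\ii\alpha$, with indices if there are several quasi-eigenvalues. The total mass of a string is $T$ and its length is $\La$. Identities involving measurable coefficients hold almost everywhere.

\section{The optimization problem and main results}\label{s statement}

\subsection{Boundary strings}

The set $\Si(\dd M)$ of quasi-eigenvalues is symmetric with respect to $\ii\RR$, and we consider only positive frequencies. For $k\in\NN$ and a family $\A$ of strings, let $\Si^k[\A]\subset\CC^k$ consist of the tuples $(\om_1,\dots,\om_k)$ of distinct numbers with $\re\om_j>0$ that are quasi-eigenvalues of one and the same string of $\A$.

\begin{defn}
A string of $\A$ is a \emph{boundary string} over $\A$ for the tuple $(\om_j)\in\Si^k[\A]$ if all $\om_j$ are its quasi-eigenvalues and the tuple is not an interior point of $\Si^k[\A]$.
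\end{defn}

Suppose that frequencies $0<\alpha_1<\dots<\alpha_k$ are given. A string with quasi-eigenvalues $\alpha_j-\ii\beta_j$ is (weakly) \emph{Pareto optimal} if no string of $\A$ has quasi-eigenvalues $\alpha_j-\ii\beta_j'$ with $\beta_j'<\beta_j$ for all $j$. Examples are the minimizers of $\sum\beta_j$ and of $\max\beta_j$. Every Pareto optimal string is a boundary string. For $k=1$ we obtain the \emph{strings of minimal decay} of \cite{Ka13,Ka14}. The minimal decay rate over $\Am$ is denoted by $\beta_{\min}(\alpha)$.

\begin{thm}\label{t mirror}
Let $\nu=0$ and $k\in\NN$. Every boundary string over $\Am$, and so every Pareto optimal one, is discrete. The set $\Si^k[\A_1]$ is open, and so there are no Pareto optimal strings over $\A_1$.
\end{thm}

\begin{thm}\label{t structure}
Let $\nu>0$, $k\in\NN$, and let $\dd M$ be a boundary string over $\Am$.

(i) $\dd M$ is the sum of finitely many point masses and a measure $B\,\dd x$. Either $B=0$, or $B$ is positive and real-analytic on one closed subinterval of $[0,\ell]$ and vanishes outside it.

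(ii) If $k=1$, $\nu\le1$, and $B\ne0$, then $\beta>\sqrt\nu\,\alpha$.
\end{thm}

The case $\nu>1$ reduces to that of $1/\nu$ by reflection and scaling.

\subsection{Graded strings}

To use symmetries, we allow the more general boundary conditions
\begin{equation}\label{e bc gen}
\pa_x^-y(0)=-\ka\nu_0\,y(0),\qquad \pa_x^+y(\La)=\ka\nu_1\,y(\La),\qquad \nu_0,\nu_1>0 .
\end{equation}
Problem (\ref{e main}) corresponds to $(\nu_0,\nu_1)=(\nu,1)$. For $\alpha,\beta,\rho>0$, define $R(\rho)>0$ by
\begin{equation}\label{e R}
R^2(\rho)=\frac{\alpha^2(\rho+1)^2+\beta^2(\rho-1)^2}{\rho}
=|\om|^2\Bigl(\rho+\frac1\rho\Bigr)+2(\alpha^2-\beta^2).
\end{equation}
Note that $R(1/\rho)=R(\rho)$ and that $R$ increases strictly from $2\alpha$ to $\infty$ on $[1,\infty)$.

\begin{defn}\label{d graded}
Let $0<\rho_0\le\rho_1$ satisfy
\begin{equation}\label{e match}
R(\rho_0)R(\rho_1)=4\beta^2\nu_1/\nu_0 .
\end{equation}
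Put
\[
b:=\frac{\nu_0R(\rho_0)}{2\beta}=\frac{2\beta\nu_1}{R(\rho_1)},\qquad
x(\rho):=\frac1{2b}\int_{\rho_0}^{\rho}\frac{\dd s}{s^2R(s)} .
\]
The \emph{graded string for $(\nu_0,\nu_1)$} with parameters $\om,\rho_0,\rho_1$ consists of
\begin{itemize}
\item the point mass $\nu_0(1+\rho_0)/(2\beta)$ at $x=0$,
\item the layer $[0,x(\rho_1)]$ with the density $B(x(\rho))=b^2\rho^2$,
\item a final massless interval of length $(1+1/\rho_1)/(2\beta\nu_1)$.
\end{itemize}
It is called \emph{proper} if $\rho_0<\rho_1$.
\end{defn}

This string has the quasi-eigenvalue $\om$ (Lemma \ref{l graded}). Its mass and length are
\begin{equation}\label{e TL}
T=\frac{\nu_0(1+\rho_0)}{2\beta}+\frac b2\int_{\rho_0}^{\rho_1}\frac{\dd\rho}{R},\qquad
\La=\frac{1+1/\rho_1}{2\beta\nu_1}+\frac1{2b}\int_{\rho_0}^{\rho_1}\frac{\dd\rho}{\rho^2R}.
\end{equation}

\begin{thm}\label{t graded}
Assume that either $\nu=1$, or $0<\nu<1$ and $m\ge(1+\sqrt2)^2\nu\ell$. Let $\alpha>0$ satisfy
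\begin{equation}\label{e range}
\alpha^2<\frac1{m\ell}-\frac14\Bigl(\frac1\ell-\frac\nu m\Bigr)^2 .
\end{equation}
Then strings of minimal decay for $\alpha$ over $\Am$ exist, and none of them is discrete. More precisely:

(i) $\beta_{\min}(\alpha)$ is the least $\beta>0$ for which (\ref{e match}) and (\ref{e TL}), with $(\nu_0,\nu_1)=(\nu,1)$, $T=m$, and $\La=\ell$, have a solution $0<\rho_0<\rho_1$.

(ii) The strings of minimal decay are exactly the proper graded strings given by the solutions for this $\beta$ and, when $\nu=1$, their mirror images.

(iii) When $\nu=1$, no string of minimal decay is symmetric about $\ell/2$. In particular, there are at least two of them.
\end{thm}

The range (\ref{e range}) is nonempty exactly when $|\sqrt{m/\ell}-\sqrt{1+\nu}|<1$. Since $(1+\sqrt2)\sqrt\nu<1+\sqrt{1+\nu}$ for $\nu<1$, the theorem applies to an interval of ratios $m/\ell$ for every $\nu\in(0,1]$. As $\nu\to0$, this interval tends to $(0,4)$.

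\begin{cor}\label{c weak}
Let $m<4\ell$ and $0<\alpha<\bigl(\frac1{m\ell}-\frac1{4\ell^2}\bigr)^{1/2}$. For all small $\nu>0$, every string $\dd M_\nu$ of minimal decay for $\alpha$ over $\Am$ is a proper graded string. The mass of its absolutely continuous part tends to $m$ as $\nu\to0$.
\end{cor}

\section{Strings as controls and the switching law}\label{s controls}

\subsection{The canonical system}

A \emph{control} on $[0,L]$ is a pair $(g,h)$ of nonnegative functions in $L^\infty(0,L)$. Put $x(r)=\int_0^rg$ and let $\dd M$ be the image of $h\,\dd r$ under $x(\cdot)$. This is a string with $\La=\int g$ and $T=\int h$. Every string comes from a control with $g+h=1$ and $L=\La+T$, which we call \emph{natural}. Indeed, one takes $x(r)=\inf\{x\ge0: x+\int_{[0,x]}\dd M\ge r\}$ and $g=x'$.

Consider the system
\begin{equation}\label{e sys}
\Phi'=\ka g\Psi,\qquad \Psi'=\ka h\Phi
\end{equation}
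with $\Phi(0)=1$ and $\Psi(0)=-\nu$. Two integrations give $\Phi(r)=y(x(r))$, where
\[
y(x)=1-\ka\nu x+\ka^2\int_{[0,x]}(x-s)y(s)\,\dd M(s),
\]
and $\ka\Psi(L)=\pa_x^+y(\La)$. Hence the quasi-eigenvalues are the zeros of
\[
F(\om;g,h):=\Psi(L)-\Phi(L).
\]
At such a zero, $\re(\overline\Phi\Psi)$ passes from $-\nu$ to $|\Phi(L)|^2>0$ and has the derivative $\beta(g|\Psi|^2+h|\Phi|^2)$. So $\beta>0$.

The functional $F$ is analytic on $\CC\times L^\infty\times L^\infty$. The first variations satisfy $(\Phi\,\delta\Psi-\Psi\,\delta\Phi)'=\ka(\Phi^2\delta h-\Psi^2\delta g)$. Therefore, at a quasi-eigenvalue,
\begin{equation}\label{e dF}
\delta F=\frac{\ka}{\Phi(L)}\int_0^L(\Phi^2\,\delta h-\Psi^2\,\delta g)\,\dd r .
\end{equation}
By the Arzel\`a--Ascoli theorem, $F$ is also jointly continuous under convergence of $\om$ and $\nu$ and weak* convergence of a sequence of controls.

A natural control is \emph{pure} on an interval if $h=0$ there (a \emph{gap}) or $g=0$ there (a \emph{mass arc}). A mass arc represents a point mass. So a string is discrete if its natural control is \emph{piecewise pure}, with finitely many pieces.

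\subsection{The switching law}

Besides $\Am$ and $\A_1$, we use the \emph{relaxed family} $\Ar$ of all strings with $\La\le\ell$ and $T\le m$. For these strings the right boundary condition is imposed at $\La$.

Given solutions $(\Phi_j,\Psi_j)$ of (\ref{e sys}) with $\ka=\ka_j$, $j=1,\dots,k$, and real constants $c,c'$, we put
\begin{gather*}
A_0=\re\sum_j\Phi_j^2-c,\qquad C_0=\re\sum_j\Psi_j^2+c',\\
A_n=\re\sum_j\ka_j^{2n}\Phi_j^2,\qquad C_n=\re\sum_j\ka_j^{2n}\Psi_j^2\quad(n\ge1),\\
E_n=\re\sum_j\ka_j^{2n+1}\Phi_j\Psi_j\quad(n\ge0).
\end{gather*}
By (\ref{e sys}), for all $n\ge0$,
\begin{equation}\label{e ACE}
A_n'=2gE_n,\qquad C_n'=2hE_n,\qquad E_n'=gC_{n+1}+hA_{n+1}.
\end{equation}

\begin{prop}\label{p switch}
Let $(g,h)$ be the natural control of a boundary string for $(\om_j)$ over $\Am$, $\A_1$, or $\Ar$. There are constants $c\ge0$, $c'\in\RR$ and solutions $(\Phi_j,\Psi_j)$, not all zero, with $\Psi_j(0)=-\nu\Phi_j(0)$ and $\Psi_j(L)=\Phi_j(L)$, such that
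\begin{equation}\label{e switch}
A_0\le0\le C_0,\qquad hA_0=gC_0=0\qquad\text{on }[0,L].
\end{equation}
Moreover, $c(m-T)=0$. In the case of $\Ar$, also $c'\ge0$ and $c'(\ell-\La)=0$.
\end{prop}

\begin{proof}
We use the fixed point argument familiar from proofs of the maximum principle, see \cite{AS}. It does not require the $\om_j$ to be simple.

Let $\mathcal K$ be the convex set of controls $(\tilde g,\tilde h)$ on $[0,L]$ with $\int\tilde h\le m$ and $\int\tilde g=\ell$ (for $\Ar$, with $\int\tilde g\le\ell$). Put $u_0=(g,h)$ and $G(w;u)=(F(w_j;u))_{j=1}^k$. Let $G'$ be the derivative of $G$ in $u$ at $w=(\om_j)$, $u=u_0$.

Suppose that $0$ is an interior point of the convex set $G'[\mathcal K-u_0]\subset\CC^k$. Choose in this set a simplex containing a ball $|\zeta|\le\delta$, and choose preimages of its vertices. This gives an affine map $v$ from the ball to $\mathcal K-u_0$ with $G'v(\zeta)=\zeta$. Fix a sufficiently small $\ep\in(0,1)$. For all $w$ near $(\om_j)$, the map
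\[
\zeta\mapsto\zeta-\ep^{-1}G(w;u_0+\ep v(\zeta))
\]
sends the ball into itself, and so has a fixed point. Thus every such $w$ is a tuple of quasi-eigenvalues of a control $u_0+\ep v(\zeta)\in\mathcal K$. If the original string is absolutely continuous, then $g>0$ a.e. The new control has first component at least $(1-\ep)g$, so its string is absolutely continuous too. For each of the three families, we have a contradiction.

Hence $G'[\mathcal K-u_0]$ has a supporting hyperplane at $0$. By (\ref{e dF}), there are $\lambda_j\in\CC$, not all zero, such that
\[
\int_0^L\bigl[\sigma\,(\tilde h-h)+\tau\,(\tilde g-g)\bigr]\dd r\le0\quad\text{on }\mathcal K,\qquad
\sigma=\re\sum\lambda_j\Phi_j^2,\quad\tau=-\re\sum\lambda_j\Psi_j^2 .
\]
Put $c=\max(0,\max\sigma)$ and $c'=\max\tau$; for $\Ar$, put $c'=\max(0,\max\tau)$. Maximizing in $\tilde h$ and $\tilde g$ separately gives $\int\sigma h=cm$ and $\int\tau g=c'\ell$. All the assertions follow after multiplying $(\Phi_j,\Psi_j)$ by $\sqrt{\lambda_j}$.
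\end{proof}

For $k=1$ and $\nu=0$, the conditions on $A_0$ describe the hyperbolic billiard of \cite{Ka14}, and those on $C_0$ contain its reflection law.

\section{First integrals and discrete strings}\label{s integrals}

In this section $g+h=1$ and (\ref{e switch}) holds.

\subsection{Bouncing and gliding}

\begin{lem}\label{l step}
Let $n\ge0$ and let $hA_n=gC_n=0$ on a nondegenerate closed interval $I$. Then
\[
J_n:=E_n^2-A_nC_{n+1}-A_{n+1}C_n
\]
is constant on $I$. Let $Z$ be the set of zeros of $D:=A_n+C_n$ in $I$. The control is pure on each component of $I\setminus Z$, and the following statements hold.

(i) If $J_n\ne0$, then $Z$ is finite and $D'=2E_n\ne0$ on $Z$.

(ii) If $J_n=0$, then $Z$ is empty, a point, or an interval, and $A_n=C_n=E_n=0$ on $Z$.

(iii) If $Z$ is a nondegenerate interval, then $K:=-A_{n+1}C_{n+1}$ is constant on $Z$, and
\begin{equation}\label{e K}
gC_{n+1}+hA_{n+1}=0,\qquad hA_{n+1}^2=gK,\qquad gC_{n+1}^2=hK\qquad\text{on }Z.
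\end{equation}
\end{lem}

\begin{proof}
By (\ref{e ACE}), $J_n'=-2E_{n+1}(hA_n+gC_n)=0$ and $D'=2E_n$. Also $A_nC_n=(g+h)A_nC_n=0$ on $I$. So on a component of $I\setminus Z$ one of the functions $A_n$, $C_n$ has no zeros and the other vanishes identically. If $A_n\ne0$ there, then $h=0$ and $D''=2C_{n+1}$ is constant. If $C_n\ne0$, then $g=0$ and $D''=2A_{n+1}$ is constant.

On $Z$ we have $A_n=C_n=0$ and $E_n^2=J_n$. This gives (i). If $J_n=0$, then $D'=0$ on $Z$. A nonzero quadratic polynomial cannot have two double zeros, so no component of $I\setminus Z$ lies between two points of $Z$. This gives (ii).

In case (iii), $E_n=0$ on $Z$, which yields the first equality of (\ref{e K}). The other two follow on multiplying it by $A_{n+1}$ and by $C_{n+1}$. Finally, $K'=-2E_{n+1}(gC_{n+1}+hA_{n+1})=0$.
\end{proof}

\subsection{Proofs of Theorems \ref{t structure} (i) and \ref{t mirror}}

Let $\nu\ge0$. Apply Lemma \ref{l step} with $n=0$ and $I=[0,L]$. If case (iii) occurs with $K=0$, then (\ref{e K}) allows us to apply the lemma again, with $n+1$ in place of $n$ and $Z$ in place of $I$. Continue as long as possible. Each step leaves at most two pure intervals outside the new $I$.

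The process stops. Otherwise $A_n=C_n=0$ at some point for $n=1,\dots,2k$. The $2k$ numbers $\ka_j^2$, $\overline{\ka}_j^{\,2}$ are distinct and nonzero, since the $\ka_j$ are distinct points of the open first quadrant. The Vandermonde determinant then gives $\Phi_j=\Psi_j=0$ at this point for all $j$, which is impossible.

If the last set $Z$ is finite, the string is discrete. Otherwise the last step has $K\ne0$. Then $A_{n+1}$ has no zeros on $Z$, and (\ref{e K}) shows that $g$ and $h$ are positive and continuous there, with $h/g=K/A_{n+1}^2$. On the interval $x(Z)$, the functions $y_j$ defined by $y_j(x(r))=\Phi_j(r)$ therefore solve
\[
y_j''=\ka_j^2By_j,\qquad B=K\Bigl(\re\sum_j\ka_j^{2n+2}y_j^2\Bigr)^{-2},
\]
where $B=h/g$ is the density. This is a real-analytic system for the real and imaginary parts of the $y_j$. So $B$ is positive and analytic on $x(Z)$, and Theorem \ref{t structure} (i) is proved.

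Now let $\nu=0$. Then $\Psi_j(0)=0$ for all $j$, and $c'=C_0(0)\ge0$.

\emph{The case $c'>0$.} The control begins with a mass arc, on which $\Phi_j$ is constant, $\Psi_j=\ka_jr\Phi_j$, and $C_0=c'+A_1r^2$. Since $\ell>0$, the function $C_0$ has a first zero $r_0>0$. There $A_0=0$ and $E_0=A_1r_0\ne0$. Hence $J_0\ne0$, and the string is discrete by Lemma \ref{l step} (i).

\emph{The case $c'=0$.} For $N\ge1$, put
\[
H_N:=\sum_{s=0}^{N-1}E_sE_{N-1-s}-\sum_{s=0}^{N}A_sC_{N-s}.
\]
By (\ref{e ACE}) and (\ref{e switch}), $H_N'=-2E_N(gC_0+hA_0)=0$ on $[0,L]$. All $C_s$ and $E_s$ vanish at $r=0$, so $H_N\equiv0$. Suppose that case (iii) occurs at step $n$. On the corresponding interval $Z$ we have $A_s=C_s=E_s=0$ for $s\le n$, and hence $K=H_{2n+2}=0$. So the process ends with a finite set $Z$, and the string is discrete.

The same argument applies to a boundary string over $\A_1$. Such a string would be both discrete and absolutely continuous, and so equal to zero. But the zero string has no quasi-eigenvalues for $\nu=0$. This proves Theorem \ref{t mirror}. \qed

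\section{Extremals for one quasi-eigenvalue}\label{s one}

Fix $\om$ with $\alpha,\beta>0$ and consider the boundary conditions (\ref{e bc gen}).

\subsection{Properties of graded strings}

\begin{lem}\label{l graded}
The graded string of Definition \ref{d graded} has the quasi-eigenvalue $\om$.
\end{lem}

\begin{proof}
The quotient $X=\Psi/\Phi$ solves $X'=\ka h-\ka gX^2$, and we must show that it passes from $-\nu_0$ to $\nu_1$. Put $\zeta(\rho)=\ka\rho-\overline\ka$, so that $|\zeta|^2=\rho R^2$. The point mass moves $X$ to
\[
-\nu_0+\frac{\ka\nu_0(1+\rho_0)}{2\beta}=\frac{b\,\zeta(\rho_0)}{R(\rho_0)}.
\]
In the layer we use the variable $\rho$, for which $h=b/(2R)$ and $g=1/(2b\rho^2R)$. The function $X=b\zeta/R$ solves the equation, because
\[
\frac{X'}X=\frac12\Bigl(\frac\ka\zeta-\frac{\overline\ka}{\overline\zeta}+\frac1\rho\Bigr)
=\frac\ka{2\zeta}-\frac\ka{2\rho\overline\zeta}=\frac{\ka h}X-\ka gX .
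\]
At $\rho_1$ we get $1/X=(\overline\ka-\ka/\rho_1)/(2\beta\nu_1)$. The massless interval adds $\ka(1+1/\rho_1)/(2\beta\nu_1)$ to $1/X$, and the sum is $1/\nu_1$.
\end{proof}

If $\beta^2\nu_1\ge\alpha^2\nu_0$, define $\rho_c\ge1$ by $R^2(\rho_c)=4\beta^2\nu_1/\nu_0$. The graded strings that are not proper are those with $\rho_0=\rho_1=\rho_c^{\pm1}$. Each is a single point mass at $x=0$. The next lemma shows how a layer exchanges mass for length while $\om$ stays fixed.

\begin{lem}\label{l trade}
Let $\rho_c>1$, and let $(\rho_0,\rho_1)$ move along the curve (\ref{e match}) away from the diagonal. On the part $1\le\rho_0\le\rho_c\le\rho_1$, the mass $T$ strictly decreases and the length $\La$ strictly increases. On the part $\rho_0\le1/\rho_c\le\rho_1\le1$, the opposite holds.
\end{lem}

\begin{proof}
Parametrize the curve by $R(\rho_0)=e^{-t}R(\rho_c)$ and $R(\rho_1)=e^{t}R(\rho_c)$. Then $t\ge0$ on the first part and $t\le0$ on the second. We have
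\[
\dot b=-b,\qquad \dot\rho_0=-(R/R')(\rho_0),\qquad \dot\rho_1=(R/R')(\rho_1).
\]
While $1\notin[\rho_0,\rho_1]$, differentiation of (\ref{e TL}) gives
\[
\dot T=\frac b2\int_{\rho_0}^{\rho_1}\Bigl[\Bigl(\frac1{R'}\Bigr)'-\frac1R\Bigr]\dd\rho,\qquad
\dot\La=\frac1{2b}\int_{\rho_0}^{\rho_1}\Bigl[\frac1{\rho^2R}-\Bigl(\frac1{\rho^2R'}\Bigr)'\Bigr]\dd\rho .
\]
By (\ref{e R}), $2RR'=|\om|^2(1-\rho^{-2})$ and $RR''+R'^2=|\om|^2\rho^{-3}$. So the two integrands equal $-|\om|^2/(\rho^3RR'^2)$ and $+|\om|^2/(\rho^3RR'^2)$, respectively. The endpoints of the two parts are covered by continuity.
\end{proof}

\subsection{Three types of extremals}

An \emph{extremal} is a natural control together with a nontrivial solution of (\ref{e sys}) and constants $c,c'$ such that $\Psi(0)=-\nu_0\Phi(0)$, $\Psi(L)=\nu_1\Phi(L)$, and (\ref{e switch}) holds with $k=1$. Two transformations take extremals to extremals with the same $\om$.
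\begin{itemize}
\item \emph{Reflection} replaces $r$ by $L-r$ and $\Psi$ by $-\Psi$. It interchanges $\nu_0$ and $\nu_1$.
\item \emph{Duality} replaces $(\Phi,\Psi,g,h,c,c')$ by $(\ii\Psi,\ii\Phi,h,g,c',c)$. It interchanges $T$ and $\La$ and replaces $\nu_0,\nu_1$ by $1/\nu_0,1/\nu_1$.
\end{itemize}
We may also multiply the solution by a positive constant, rescaling $c$ and $c'$.

Define real functions $U$ and $V$ by $\overline\Phi\Psi=\overline\ka U+\ka V$, and put
\[
\ga:=(\alpha^2-\beta^2)/|\om|^2\in(-1,1).
\]
Then
\begin{equation}\label{e UV}
U'=g|\Psi|^2,\qquad V'=h|\Phi|^2,\qquad |\Phi|^2|\Psi|^2=|\om|^2(U^2+V^2-2\ga UV).
\end{equation}
The boundary conditions read
\begin{equation}\label{e UV ends}
U=V=-\frac{\nu_0|\Phi|^2}{2\beta}=-\frac{|\Psi|^2}{2\beta\nu_0}\ \text{ at }r=0,\qquad
U=V=\frac{|\Psi|^2}{2\beta\nu_1}\ \text{ at }r=L.
\end{equation}
Thus $(U,V)$ is a monotone path from the negative to the positive half of the diagonal. On a gap, $V$ and $\Psi$ are constant. On a mass arc, $U$ and $\Phi$ are constant. Reflection changes the signs of $U$ and $V$, and duality interchanges $U$ and $V$.

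At a point where $E_0=0$, we have $\ka\Phi\Psi=\ii\vartheta$ with $\vartheta\in\RR$. There
\[
|\Psi|^2\Phi^2=\ii\vartheta(U+V\overline\ka/\ka),\qquad |\Phi|^2\Psi^2=\ii\vartheta(V+U\overline\ka/\ka).
\]
With $\ep=2\alpha\beta\vartheta/|\om|^2$, it follows that
\begin{align}
|\Psi|^2\re\Phi^2&=\ep V, & |\Phi|^2\re\Psi^2&=\ep U,\label{e tang1}\\
|\Psi|^2A_1&=-\ep|\om|^2U, & |\Phi|^2C_1&=-\ep|\om|^2V.\label{e tang2}
\end{align}
Note that $\ep=0$ only if $U=V=0$.

\begin{prop}\label{p types}
Every extremal is of at least one of the following types.

(I) Its string is a graded string for $(\nu_0,\nu_1)$, or the mirror image of a graded string for $(\nu_1,\nu_0)$. If it is proper, then $cc'\ne0$.

(II) There are $0<r_0<r_1<L$ such that $UV=0$ on $[r_0,r_1]$ and the control is pure on $[0,r_0]$ and on $[r_1,L]$.

(III) The control consists of finitely many, and at least three, alternating gaps and mass arcs. Inside the gaps $A_0<0$, and inside the mass arcs $C_0>0$. At the junctions $A_0=C_0=0$ and $E_0\ne0$.
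\end{prop}

\begin{proof}
Apply Lemma \ref{l step} with $n=0$. The control is not pure on all of $[0,L]$, since both $U$ and $V$ change sign. If $Z$ is finite, it follows that either (III) holds or there are exactly two arcs. In the latter case, denote their junction by $r_0=r_1$ and note that $UV<0$ there.

Let now $Z=[r_0,r_1]$ with $r_0<r_1$. Multiplying $gC_1+hA_1=0$ by $|\Phi|^2|\Psi|^2$ and using (\ref{e tang2}), we get $\ep\,(UV)'=0$ on $Z$. Since $U=V=0$ wherever $\ep=0$, the product $UV$ is constant on $Z$. It is not positive, for then $U'V+UV'=0$ would force $g=h=0$. In particular, $0<r_0<r_1<L$. If $UV=0$, we have (II). If $UV<0$, then (\ref{e tang1}) reads $|\Psi|^2c=\ep V$ and $|\Phi|^2c'=-\ep U$. So $cc'\ne0$ and $|\Psi/\Phi|^2=-(c'/c)V/U$ on $Z$.

We treat this case together with that of two arcs. After a reflection and a rescaling, we have on $[r_0,r_1]$
\[
U=-\rho^{-1/2},\qquad V=\rho^{1/2},\qquad |\Psi/\Phi|^2=b^2\rho,
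\]
where $b>0$ is a constant and $\rho$ increases from some $\rho_0$ to some $\rho_1$. By (\ref{e UV}), $|\Phi\Psi|=R(\rho)$. Hence
\[
|\Phi|^2=\frac{R}{b\sqrt\rho},\qquad |\Psi|^2=b\sqrt\rho\,R,\qquad
h\,\dd r=\frac{b\,\dd\rho}{2R},\qquad g\,\dd r=\frac{\dd\rho}{2b\rho^2R}.
\]
The first arc changes the sign of $V$, so it is a mass arc. By (\ref{e UV ends}), $b=\nu_0R(\rho_0)/(2\beta)$, and the mass is $(\rho_0^{1/2}+\rho_0^{-1/2})/|\Phi|^2=\nu_0(1+\rho_0)/(2\beta)$. The last arc changes the sign of $U$, so it is a gap. In the same way, $bR(\rho_1)=2\beta\nu_1$ and its length is $(1+1/\rho_1)/(2\beta\nu_1)$. This is (I).
\end{proof}

\begin{lem}\label{l II}
The string of an extremal of type (II) is discrete and satisfies one of the conditions
\begin{align}
|\om|^2T&=2\beta(\nu_0+\nu_1), & 2\beta\La&\ge1/\nu_0+1/\nu_1;\label{e IIa}\\
|\om|^2\La&=2\beta(1/\nu_0+1/\nu_1), & 2\beta T&\ge\nu_0+\nu_1.\label{e IIb}
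\end{align}
In particular, $|\om|^2T\La\ge4$.
\end{lem}

\begin{proof}
A pure arc changes only one of $U$, $V$. So the path lies on a negative half-axis at $r_0$, runs along it to the origin, and then runs along a positive half-axis until $r_1$. While it is at the origin, $g\Psi=h\Phi=0$. The solution is then constant, exactly one of $\Phi,\Psi$ is zero, and the control is pure. By duality, assume that $\Psi=0$ there.

A gap does not change a solution with $\Psi=0$. So the path leaves the origin along the half-axis $U=0$, by a mass arc, of mass $\mu$, say. The last arc is a gap, of length $l$, say. The boundary condition becomes $1/(\ka\mu)+\ka l=1/\nu_1$. Its real and imaginary parts give $\mu=2\beta\nu_1/|\om|^2$ and $l=1/(2\beta\nu_1)$. By reflection, the same formulae with $\nu_0$ hold before the origin. Adding them, and allowing for a gap at the origin, we obtain (\ref{e IIa}). Its dual is (\ref{e IIb}).
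\end{proof}

\begin{proof}[Proof of Theorem \ref{t structure} (ii)]
If $B\ne0$, the extremal is of type (I) with $\rho_0<\rho_1$. Then (\ref{e match}), with $\nu_1/\nu_0=\nu^{\pm1}$, gives $4\alpha^2<R(\rho_0)R(\rho_1)\le4\beta^2/\nu$.
\end{proof}

\subsection{Lower bounds for bouncing extremals}

\begin{lem}\label{l III}
Suppose that an extremal is of type (III) but not of type (II), that $c,c'\ge0$, and that $\alpha^2T\La<1$. Then
\begin{equation}\label{e III}
\nu_0\ne\nu_1,\qquad 2\beta\La\ge1/\nu_0+1/\nu_1,\qquad 2\beta T\ge\nu_0+\nu_1 .
\end{equation}
\end{lem}

\begin{proof}
The hypotheses and the conclusion are invariant under reflection and duality. Call an arc \emph{inner} if it is neither the first nor the last. Values at its left and right ends are marked by $-$ and $+$.

\emph{Step 1. We have $\re(\overline\Phi_-\Phi_+)\le0$ on an inner gap and $\re(\overline\Psi_-\Psi_+)\le0$ on an inner mass arc.}
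By duality, consider a gap. Put $d=\Phi_+-\Phi_-$ and $s=\Phi_++\Phi_-$. The function $\Phi$ is affine, and $\re\Phi^2-c$ is zero at the ends and negative between them. Hence
\[
\re d^2>0,\qquad \re(sd)=0,\qquad \re d^2+\re s^2=4c\ge0 .
\]
The second relation gives $s=\ii t\overline d$ with $t\in\RR$, and the other two give $t^2\le1$. So $|s|\le|d|$, which is the claim.

\emph{Step 2. There are exactly three arcs.}
Otherwise, after duality if necessary, an inner gap of length $l$ is followed by an inner mass arc of mass $\mu$. The values $\Phi,\Psi$ at their junction are nonzero because $E_0\ne0$. By Step 1, the numbers
\[
z_1=1-\Phi_-/\Phi=\ka l\Psi/\Phi,\qquad z_2=1-\Psi_+/\Psi=-\ka\mu\Phi/\Psi
\]
have real parts at least $1$. Since $z_1z_2=\om^2l\mu$,
\[
2\alpha^2l\mu=|z_1z_2|+\re(z_1z_2)\ge\re(z_1\overline z_2)+\re(z_1z_2)=2\re z_1\re z_2\ge2 .
\]
This contradicts $\alpha^2T\La<1$.

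\emph{Step 3. Parameters of a three-arc extremal.}
By duality, the arcs are a gap of length $l_1$, a mass arc of mass $T$, and a gap of length $l_2$. On the mass arc $U$ is constant, and it is nonzero since type (II) is excluded. After a reflection and a rescaling, $U=-1$ there. Along this arc $a:=|\Phi|^2$ is constant, and $V$ grows linearly from $-p<0$ to $q>0$.

The quadratic polynomial $C_0$ is positive inside the arc and zero at its ends. So $A_1<0$, and $E_0=0$ at the midpoint. At the midpoint, (\ref{e tang2}) gives $\ep<0$, and then (\ref{e tang1}) and $c\ge0$ give $V\le0$. Further,
\[
a\re(\overline\Psi_-\Psi_+)=|\om|^2\bigl(1-pq-\ga(p-q)\bigr).
\]
Together with Step 1, these facts say that
\begin{equation}\label{e pq}
q\le p,\qquad pq+\ga(p-q)\ge1 .
\end{equation}
Put $Q(v)=1+2\ga v+v^2$, so that $a|\Psi|^2=|\om|^2Q(V)$ on the mass arc. From (\ref{e UV}) and (\ref{e UV ends}),
\begin{gather}
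\nu_0=\frac{|\om|^2Q(-p)}{2\beta ap},\qquad \nu_1=\frac{|\om|^2Q(q)}{2\beta aq},\label{e nu pq}\\
T=\frac{p+q}a,\qquad l_1=\frac{1-1/p}{2\beta\nu_0},\qquad l_2=\frac{1+1/q}{2\beta\nu_1}.\label{e T pq}
\end{gather}

\emph{Step 4. The case $\ga\ge0$ is impossible.}
Since $2\alpha^2=(1+\ga)|\om|^2$,
\[
\alpha^2Tl_2=\frac{(1+\ga)(p+q)(1+q)}{2Q(q)} .
\]
If $q\ge1$, this is at least $1$, because $p+q\ge2q$ and
\[
(1+\ga)q(1+q)-Q(q)=(q-1)(1+\ga q)\ge0 .
\]
If $q<1$, it is also at least $1$. Indeed, (\ref{e pq}) gives $(p+q)(q+\ga)\ge Q(q)$, and
\[
(1+\ga)(1+q)-2(q+\ga)=(1-q)(1-\ga)>0 .
\]
Both cases contradict $\alpha^2T\La<1$.

\emph{Step 5. The case $\ga<0$.}
Now (\ref{e pq}) gives $1/p\le q\le p$. By (\ref{e nu pq}),
\[
\frac{\nu_0}{\nu_1}=\frac{p+1/p-2\ga}{q+1/q+2\ga}>1 .
\]
Hence $1/(q\nu_1)\ge1/(p\nu_0)$, and (\ref{e T pq}) gives the bound on $\La=l_1+l_2$. Finally, $Q(-p)\le(1-\ga)(1+p^2)\le(1-\ga)p(p+q)$ and $(1-\ga)|\om|^2=2\beta^2$. So (\ref{e nu pq}) gives $\nu_0\le\beta T$, and $2\beta T\ge\nu_0+\nu_1$.
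\end{proof}

\section{Calculation of optimizers at low frequencies}\label{s small}

\subsection{Proof of Theorem \ref{t graded}}

We first minimize over the relaxed family $\Ar$, for which $c'\ge0$. The optimizers will turn out to have length exactly $\ell$.

\emph{Step 1. Existence and an upper bound.}
For a single mass $T$ at $x=0$ on an interval of length $\La$, the equation $F=0$ is
\[
T\La\ka^2-(T+\nu\La)\ka+1+\nu=0 .
\]
Put $\xi=1/\La$ and $\eta=\nu/T$. The non-real roots $\ka$ are described by
\begin{equation}\label{e f}
2\beta=\xi+\eta,\qquad \alpha^2=f(\xi,\eta):=\frac{\xi\eta}\nu-\frac{(\xi-\eta)^2}4,
\end{equation}
and they satisfy
\begin{equation}\label{e trace}
|\om|^2(T+\nu\La)=2\beta(1+\nu).
\end{equation}
The string belongs to $\Ar$ if $\xi\ge\xi_0:=1/\ell$ and $\eta\ge\eta_0:=\nu/m$. Assumption (\ref{e range}) says that $\alpha^2<f(\xi_0,\eta_0)$. So the larger root $\xi$ of $f(\xi,\eta_0)=\alpha^2$ exceeds $\xi_0$. It gives a string of $\Ar$ with frequency $\alpha$ and decay rate
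\begin{equation}\label{e beta1}
\beta^+_\nu=\frac{1+\nu}m+\sqrt{\frac{1+\nu}{m^2}-\alpha^2}<\frac{1+\nu+\sqrt{1+\nu}}m .
\end{equation}

Extend natural controls by zero to $[0,\ell+m]$. Weak* compactness and the continuity of $F$ show that the minimal decay rate $\beta$ for $\alpha$ over $\Ar$ is attained, and $0<\beta\le\beta_\nu^+$. Put $\om=\alpha-\ii\beta$. Every string of $\Ar$ with the quasi-eigenvalue $\om$ is an optimizer. By Proposition \ref{p switch}, each optimizer gives an extremal with $c,c'\ge0$. Also $\alpha^2T\La\le\alpha^2m\ell<1$. Types (II) and (III) are discrete, so Propositions \ref{p switch} and \ref{p types} imply that
\begin{equation}\label{e active}
\text{every optimizer that is not discrete has }T=m\text{ and }\La=\ell .
\end{equation}
If $\nu<1$, the assumption on $m$ and (\ref{e beta1}) give, for every optimizer,
\begin{equation}\label{e short}
\beta\nu\La<\frac{1+\nu+\sqrt{1+\nu}}{(1+\sqrt2)^2}\le\min\Bigl\{\frac{1+\nu}2,\ 2-\sqrt2\Bigr\}.
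\end{equation}

\emph{Step 2. A single mass at $x=0$ is not an optimizer.}
Suppose that it is. By (\ref{e R}) and (\ref{e f}), it is the graded string for $(\nu,1)$ with $\rho_0=\rho_1=\xi/\eta$.

If $\xi>\eta$ and $\La<\ell$, the first part of Lemma \ref{l trade} provides a nearby proper graded string with mass less than $m$ and length less than $\ell$. By Lemma \ref{l graded} it is an optimizer, contrary to (\ref{e active}). If $\xi<\eta$ and $T<m$, the second part of Lemma \ref{l trade} gives the same contradiction.

The remaining cases are $\xi=\xi_0>\eta$, \ $\eta=\eta_0>\xi$, and $\xi=\eta$. In each of them $|\xi-\eta|\le|\xi_0-\eta_0|$ and $\xi\eta\ge\xi_0\eta_0$. Then $\alpha^2=f(\xi,\eta)\ge f(\xi_0,\eta_0)$, contrary to (\ref{e range}).

\emph{Step 3. No optimizer is of type (II).}
Otherwise Lemma \ref{l II} and $\alpha^2T\La<1$ give $|\om|^2>4\alpha^2$. So $\beta^2>\nu\alpha^2$, and for $(\nu_0,\nu_1)=(\nu,1)$ we have $\rho_c>1$. The two single-mass strings with $\rho_0=\rho_1=\rho_c^{\pm1}$ have the quasi-eigenvalue $\om$. Denote their masses and lengths by $T_\pm$ and $\La_\pm$. If (\ref{e IIa}) holds, then (\ref{e trace}) and (\ref{e TL}) give
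\[
T_+<2\beta(1+\nu)/|\om|^2=T,\qquad \La_+<1/\beta\le\La .
\]
If (\ref{e IIb}) holds, they give
\[
\La_-<2\beta(1+1/\nu)/|\om|^2=\La,\qquad T_-<\nu/\beta\le T .
\]
In either case one of the two strings belongs to $\Ar$, contrary to Step 2.

\emph{Step 4. No optimizer is of type (III).}
By Step 3 and Lemma \ref{l III}, such an optimizer would require $\nu\ne1$ and $\beta\nu\La\ge(1+\nu)/2$. This contradicts (\ref{e short}).

\emph{Step 5. If $\nu<1$, no optimizer is the mirror image of a graded string for $(1,\nu)$.}
Consider a graded string for $(1,\nu)$ with the parameter $\om$. By (\ref{e match}), $4\beta^2\nu\ge4\alpha^2$, so there is $\rho_c\ge1$ with $R^2(\rho_c)=4\beta^2\nu$. By (\ref{e R}), $(\rho_c-1)^2/\rho_c\le4$, that is, $\rho_c\le(1+\sqrt2)^2$. We claim that
\begin{equation}\label{e long}
\La\ge\frac{1+1/\rho_c}{2\beta\nu}.
\end{equation}
If $\rho_1\le\rho_c$, the massless interval alone is at least this long. If $\rho_1>\rho_c$, then (\ref{e match}) forces $1/\rho_c<\rho_0<\rho_c$. Replacing $\rho_0$ by $\max(\rho_0,1/\rho_0)$ preserves (\ref{e match}) and $b$, and does not increase $\La$. Now Lemma \ref{l trade} bounds $\La$ from below by the length of the string with $\rho_0=\rho_1=\rho_c$, which is (\ref{e long}).

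Thus $\beta\nu\La\ge\frac12\bigl(1+(\sqrt2-1)^2\bigr)=2-\sqrt2$. For an optimizer this contradicts (\ref{e short}).

\emph{Step 6. Conclusion.}
When $\nu=1$, reflection preserves the set of optimizers. So Proposition \ref{p types} and Steps 2--5 show that every optimizer over $\Ar$ is a proper graded string for $(\nu,1)$ or, when $\nu=1$, the mirror image of one. By (\ref{e active}), it has $T=m$ and $\La=\ell$, and hence belongs to $\Am$. Since $\Am\subset\Ar$, the two families have the same minimal decay rate and the same optimizers.

Conversely, by Lemma \ref{l graded}, each solution of the system in (i) gives a string of $\Am$ with frequency $\alpha$ and the corresponding decay rate. This proves (i) and (ii). A graded string has a point mass at exactly one end, which gives (iii). \qed

\subsection{Proof of Corollary \ref{c weak}}

The hypotheses of Theorem \ref{t graded} hold for all small $\nu>0$. So $\dd M_\nu$ is a proper graded string of mass $m$, and its only point mass is at $0$.

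For $\nu=0$ and the given $\alpha$, \cite[Theorem 7.2]{Ka14} states that the minimal decay rate is $\beta_0^+=m^{-1}+(m^{-2}-\alpha^2)^{1/2}$, and that the only optimizer is the mass $m$ placed at $a=\ell-1/(2\beta_0^+)$. Here $a>0$. Indeed, $2\beta_0^+$ is the larger root of $\xi/m-\xi^2/4=\alpha^2$, and the left side exceeds $\alpha^2$ at $\xi=1/\ell$.

By (\ref{e beta1}), the minimal decay rate for $\nu>0$ is at most $\beta_\nu^+$, and $\beta^+_\nu\to\beta_0^+$. By the continuity of $F$, every weak* limit point of $\dd M_\nu$ as $\nu\to0$ is an optimizer for $\nu=0$. Hence $\dd M_\nu\to m\,\delta(x-a)\,\dd x$ weakly*. Since $a>0$, the mass at $0$ tends to zero. \qed

\section{Concluding remarks}

\noindent\textbf{1. For $\nu=0$, Pareto optimal strings over $\Am$ exist for all frequencies $0<\alpha_1<\dots<\alpha_k$.}
By the Stieltjes continued fraction theorem \cite[Chapter XV]{Ga}, a real polynomial $P(\ka)$ of degree $2k$ with $P(0)=1$ and all zeros in $\re\ka>0$ equals $-F$ for a string of $k$ masses, each followed by a gap. The masses and gaps depend continuously on $P$. Take the zeros $t\pm\ii\alpha_j$. As $t\to\infty$, $P(t\ka)\to(1-\ka)^{2k}$, so the masses and gaps are $O(1/t)$. For large $t$, adding a massless interval on the left gives a string of $\Am$ with the required frequencies. Then $\sum\beta_j$ attains its minimum by weak* compactness.\\[1mm]

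\noindent\textbf{2. For $k=1$, discreteness returns at high frequencies.}
Fix $\nu\in(0,1]$. For a mass $\mu\le m$ at $\ell/2$, the equation $F=0$ is a cubic in $\ka$. Its roots have positive real parts, sum $2(1+\nu)/(\nu\ell)$, and product $4(1+\nu)/(\mu\nu\ell^2)$. So the largest imaginary part of a root, which is continuous in $\mu$, tends to infinity as $\mu\to0$. Hence $\beta_{\min}(\alpha)\le(1+\nu)/(\nu\ell)$ for all large $\alpha$. By Theorem \ref{t structure} (ii), all strings of minimal decay are discrete when $\alpha$ is large enough. Thus Theorem \ref{t graded} needs some restriction on the frequency.\\[1mm]

\noindent\textbf{3. What is not proved.}
We do not claim that the range of parameters in Theorem \ref{t graded} is maximal, or that the system in its statement (i) has only one solution. Statement (iii) concerns the total mass constraint. It does not settle the question of symmetry under pointwise bounds raised in \cite[Section 1.3]{KKV}.

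\end{document}
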